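\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Vn}{V_\mathrm{n}}
\newcommand{\Ve}{V_\mathrm{e}}
\newcommand{\Req}{R_\mathrm{e}}
\newcommand{\Leq}{L_\mathrm{eq}}
\newcommand{\vr}{v_\mathrm{ref}}
\newcommand{\Copt}{C_\mathrm{opt}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Stability Criterion for a DC Bus with a Constant Power Load and Non-Identical Virtual Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tu, Yu, and Lukic found the exact capacitance needed to stabilize a constant power load (CPL) fed by one droop-controlled converter with virtual inertia. We extend their criterion to any number of non-identical converters that reach one load bus through an arbitrary lossless inductive network. With $n$ converters, the stabilizing capacitances form at most $n$ intervals, and $n$ can occur. For parallel converters, a single threshold exists if every filter time constant satisfies $\tau_k\le L_k/(2K_k)$, where $L_k$ and $K_k$ are the inductance and droop gain. The factor $1/2$ is sharp. Under an explicit load bound, we derive a closed-form capacitance below which every inertia allocation is unstable, and conditions under which a closed-form allocation reaches this limit. For overdamped sources, and for one converter with any inertia at up to $99\%$ of its power limit, we give an explicit region of attraction for every capacitance above the threshold. Finally, we show that for one converter with a large capacitor, the small-signal optimal inertia does not maximize the region of attraction.
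\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{irtual} inertia slows the voltage response of a droop-controlled DC converter. It is obtained by low-pass filtering the droop law~\cite{wu15} or by emulating a machine~\cite{wu17}. The filter also changes the damping that the converter offers to a constant power load (CPL), and hence the bus capacitance needed for stability. In~\cite{guo}, this effect is studied numerically. In~\cite{tu}, Tu, Yu, and Lukic prove that one converter with droop gain $K$, inductance $L$, and filter time constant $\tau$ is stable above, and unstable below, the capacitance
\begin{equation}\label{tuC}
C_0=\frac{L+\sqrt{L^2-4K(L\tau-\Req\tau^2)}}{2K\Req},
\end{equation}
where $-\Req$ is the incremental resistance of the CPL. The minimum occurs at $\tau_\mathrm{opt}=L/(2\Req)$.

Larger grids have been treated by aggregation or by sufficient conditions. In~\cite{tahim}, parallel converters are replaced by one equivalent converter. In~\cite{su}, parallel converters are studied through a quadratic eigenvalue problem. In~\cite{sun}, passivity indices give a decentralized sufficient condition for resistive networks. In~\cite{cav}, the Brayton--Moser potential gives large-signal capacitance bounds in terms of the largest line time constant. In~\cite{liu}, a region of attraction (ROA) is certified by linear matrix inequalities. The last three works allow many load buses, but they do not locate the stability boundary of a given grid.

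Two questions remain. First, the aggregation used in~\cite{tu} is exact for converters that share $\tau$ and $K/L$, as in the three-converter test reported there. It does not tell us whether a general grid has a single threshold, or how inertia should be divided among unequal converters. Second, large-signal stability is examined in~\cite{tu} only by simulation, and that paper asks whether $\tau_\mathrm{opt}$ gives the largest ROA in a generic grid.

We address both questions for a lossless grid with one load bus. We first give an exact criterion for arbitrary parameters, and identify conditions under which it reduces to one threshold (Lemma~\ref{count} and Theorem~\ref{main}). We then optimize over all inertia allocations, under stated conditions on the load and the converters (Theorems~\ref{opt} and~\ref{fill}). Next, we turn the threshold into a large-signal criterion for overdamped sources, and for one converter at up to $99\%$ of its power limit (Theorems~\ref{large} and~\ref{single}). Finally, we answer the question of~\cite{tu} in the negative for all sufficiently large capacitances (Proposition~\ref{roa}).

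Several tools are classical. The root count and the upper bound on the number of intervals follow the D-decomposition method~\cite{gp}. The splitting into slow and fast modes comes from Duffin's theory of overdamped networks~\cite{duffin}. The Lyapunov functions are time-domain forms of Zames--Falb~\cite{zf} and Popov~\cite{popov} multipliers. What we add there is an explicit choice of multiplier that reaches the small-signal boundary.

Section~\ref{model} sets up the model, and Section~\ref{analysis} contains the results and proofs. Sections~\ref{design} and~\ref{examples} give a design procedure and examples. Section~\ref{concl} summarizes the results and their limits.

\section{Representative DC System with Non-Identical Virtual Inertia}\label{model}

We keep the idealizations of~\cite{tu}: instantaneous inner loops, an ideal CPL, and no parasitic resistance. Converter $k\in\{1,\dots,n\}$ has droop gain $K_k>0$ and filter time constant $\tau_k\ge0$, the reciprocal of its filter bandwidth. With $K=\diag(K_k)$ and $T=\diag(\tau_k)$, the dynamics are
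\begin{subequations}\label{sys}
\begin{align}
T\dot v_\mathrm{ref}&=\Vn\one-\vr-Ki,\\
L\,\dot i&=\vr-v\one,\\
C\dot v&=\one^\top i-P/v.
\end{align}
\end{subequations}
Here $\vr,i\in\mathbb R^n$, and $v>0$ is the bus voltage. A row with $\tau_k=0$ is plain droop control and is eliminated algebraically. The inductance matrix $L$ is any symmetric positive definite matrix, so shared feeders and meshes are allowed. We call the converters \emph{parallel} if $L=\diag(L_k)$.

Let $G=\sum_k1/K_k$ and assume $0<P<P_\mathrm{max}=G\Vn^2/4$. The operating point is
\begin{equation*}
\Ve=\frac{\Vn+\sqrt{\Vn^2-4P/G}}2,\quad I_\mathrm{e}=(\Vn-\Ve)K^{-1}\one,
\end{equation*}
with $\vr=\Ve\one$. Put $g=1/\Req=P/\Ve^2$. As $P$ varies, $g$ takes every value in $(0,G)$. We call the operating point \emph{stable} if the Jacobian is Hurwitz, and \emph{unstable} if the Jacobian has an eigenvalue with positive real part.

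Define
\begin{gather*}
\Omega=K^{1/2}L^{-1}K^{1/2},\quad e=K^{-1/2}\one,\quad b=\Omega e,\\
a=b^\top b,\quad \Leq=1/(\one^\top L^{-1}\one)=1/(e^\top b).
\end{gather*}
In the variables $\xi=K^{-1/2}(\vr-\Ve\one)$, $\eta=K^{1/2}(i-I_\mathrm{e})$, and $z=v-\Ve$, the model becomes
\begin{subequations}\label{norm}
\begin{gather}
T\dot\xi=-\xi-\eta,\qquad \Omega^{-1}\dot\eta=\xi-ez,\label{src}\\
C\dot z=e^\top\eta+f(z),\qquad f(z)=\frac{Pz}{\Ve(\Ve+z)}.
\end{gather}
\end{subequations}

The source subsystem~\eqref{src} is exponentially stable for $z=0$. Indeed, each of its modes satisfies $(Ts^2+sI+\Omega)u=0$ for a unit vector $u$. Then $(u^*Tu)s^2+s+u^*\Omega u=0$, so $\operatorname{Re}s<0$. Its admittance, from $z$ to $-e^\top\eta$, is
\begin{equation*}
Y(s)=\frac1s\Big(\frac1\Leq-b^\top(Ts^2+sI+\Omega)^{-1}b\Big).
\end{equation*}
Write $Y(\jj\omega)=A(x)-\jj\omega B(x)$ with $x=\omega^2$. Setting $S=\Omega-xT$ and $M=(S^2+xI)^{-1}$ gives
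\begin{equation}\label{AB}
A(x)=b^\top Mb,\qquad xB(x)=1/\Leq-b^\top SMb.
\end{equation}
In particular, $A(0)=G$ and $0<A(x)\le a/x$. For parallel converters, let $r_k=K_k/L_k$, $a_k=K_k/L_k^2$, and $y_k=r_k-\tau_kx$. Then $a=\sum_ka_k$ and
\begin{equation}\label{ABpar}
A=\sum_k\frac{a_k}{x+y_k^2},\qquad xB=\frac1\Leq-\sum_k\frac{a_ky_k}{x+y_k^2}.
\end{equation}

We call the sources \emph{overdamped} if the converters can be grouped so that $L$ is block diagonal and, on each block,
\begin{equation}\label{od}
\bar pT+\Omega/\bar p\prec I
\end{equation}
for some $\bar p>0$ that may depend on the block. For parallel converters, this means $\tau_k<L_k/(4K_k)$ for every $k$. The condition involves only the sources, so the bus resonance may still be arbitrarily lightly damped.

\section{Stability Analysis}\label{analysis}

\subsection{Stability Criterion}

Call $x>0$ a \emph{balance point} if $A(x)=g$. The polynomial $(A-g)\det(S^2+xI)$ has degree at most $2n$, and $A(0)>g>A(\infty)$. Counted with multiplicity, the number of balance points is therefore odd and at most $2n-1$. Let $x_1<\dots<x_m$ be those of odd multiplicity, so that $m$ is odd, and put $C_l=B(x_l)$.

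\begin{lemma}\label{count}
If $C=B(x)$ at a balance point, the Jacobian has the eigenvalues $\pm\jj\sqrt x$. Otherwise it has no imaginary eigenvalue, and the number in the right half-plane is
\begin{equation}\label{N}
N(C)=2\sum_{l:\,C_l>C}(-1)^{l+1}.
\end{equation}
\end{lemma}

\begin{proof}
The characteristic polynomial is a constant multiple of $\det(Ts^2+sI+\Omega)\Delta(s)$, where $\Delta(s)=Cs-g+Y(s)$. Hence the eigenvalues in the closed right half-plane are the zeros of $\Delta$ there. The first two claims follow from $\Delta(0)>0$ and
\begin{equation*}
\Delta(\jj\omega)=A(x)-g+\jj\omega\,(C-B(x)).
\end{equation*}
Since $\Delta(s)\sim Cs$ at infinity, the argument principle shows that $\arg\Delta(\jj\omega)$ increases by $\pi/2-N\pi$ on $[0,\infty)$. Put $\sigma_l=\operatorname{sign}(C-C_l)$ and $\sigma_{m+1}=1$. The curve switches between the closed right and left half-planes exactly at the $x_l$, so the increase also equals
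\begin{equation*}
\frac\pi2\Big(\sigma_1+\sum_{l=1}^m(-1)^l(\sigma_{l+1}-\sigma_l)\Big).
\end{equation*}
Equating the two expressions gives~\eqref{N}.
\end{proof}

All large $C$ are stabilizing by~\eqref{N}. All small $C$ give instability, because the trace of the Jacobian is $g/C$ plus a constant. Thus the infimum $C_\mathrm{min}(T)$ of the stabilizing capacitances is positive and equals $B(x)$ at some balance point.

Overdamped sources have additional structure.

\begin{lemma}\label{modal}
If the sources are overdamped, there are finitely many $\mu_l>0$, rates $0<p_l<q_l\le\infty$, and linear functions $\tilde u_l,u_l$ of the state such that
\begin{equation}\label{filters}
\begin{gathered}
\dot{\tilde u}_l=p_l(z-\tilde u_l),\qquad \dot u_l=q_l(z-u_l),\\
e^\top\eta=-\sum_l\mu_l\big(\tilde u_l/p_l^2-u_l/q_l^2\big).
\end{gathered}
\end{equation}
If $q_l=\infty$, we set $u_l=z$ and $1/q_l=0$. Moreover, $A$ and $B$ decrease strictly to zero on $[0,\infty)$.
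\end{lemma}

\begin{proof}
The currents of different blocks add, so consider one block. With $X=(\xi,\eta)$, write~\eqref{src} as $E\dot X=-FX-(0,e)z$, where
\begin{equation*}
E=\begin{bmatrix}-T&0\\0&\Omega^{-1}\end{bmatrix},\qquad
F=-\begin{bmatrix}I&I\\I&0\end{bmatrix}.
\end{equation*}
By~\eqref{od} and a Schur complement, $\bar pE-F\succ0$. Choose $U$ with $U^\top(\bar pE-F)U=I$ and $U^\top EU=\diag(\epsilon_k)$. Put $X=U\chi$ and $d=U^\top(0,e)$. Then
\begin{equation*}
\epsilon_k\dot\chi_k=(1-\bar p\epsilon_k)\chi_k-d_kz,\qquad e^\top\eta=\sum_kd_k\chi_k.
\end{equation*}
If $\epsilon_k=0$, column $k$ of $U$ lies in $\ker E$, so $d_k=0$. For each $k$ with $d_k\ne0$, define
\begin{equation*}
\gamma_k=\bar p-\frac1{\epsilon_k},\quad m_k=\frac{d_k^2\gamma_k}{\epsilon_k},\quad \theta_k=-\frac{\epsilon_k\gamma_k\chi_k}{d_k}.
\end{equation*}
Stability of the sources gives $\gamma_k>0$. We obtain $\dot\theta_k=\gamma_k(z-\theta_k)$ and $e^\top\eta=-\sum_km_k\theta_k/\gamma_k^2$.

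The weight $m_k$ is positive if $\gamma_k<\bar p$ and negative if $\gamma_k>\bar p$. Also, $A(x)=\sum_km_k/(\gamma_k^2+x)$ is positive, so $\sum_km_k\ge0$. We can therefore split the weights into pieces and pair each negative piece with an equal positive piece, which has a smaller rate. Unpaired positive pieces receive $q_l=\infty$. This proves~\eqref{filters}, and consequently
\begin{align*}
A(x)&=\sum_l\mu_l\Big(\frac1{p_l^2+x}-\frac1{q_l^2+x}\Big),\\
B(x)&=\sum_l\mu_l\Big(\frac1{p_l(p_l^2+x)}-\frac1{q_l(q_l^2+x)}\Big).
\end{align*}
Each summand decreases strictly to zero because $p_l<q_l$.
\end{proof}

\subsection{Proposed Stability Criterion}

We now give conditions under which~\eqref{N} collapses to one inequality, and show what can happen otherwise.

\begin{theorem}[Proposed Stability Criterion]\label{main}
Consider the operating point of~\eqref{sys}.
\begin{enumerate}
\item Suppose that (a) $n=1$, or (b) $\Omega T+T\Omega\preceq I$, or (c) the sources are overdamped. Then there is exactly one balance point $x_0$. With $C_0=B(x_0)$, the operating point is stable if $C>C_0$ and unstable if $C<C_0$.
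\item For arbitrary parameters, the stabilizing capacitances form at most $n$ open intervals. For every $n$, some grid of parallel converters has exactly $n$ separate intervals.
\item For parallel converters, (b) reads $\tau_k\le L_k/(2K_k)$ for all $k$. This bound is sharp: any converter that violates it produces two separate intervals when combined with a suitable load and a suitable parallel converter without inertia.
\end{enumerate}
\end{theorem}

\begin{proof}
1) In case (a), $a/A(x)=x+(r_1-\tau_1x)^2$ is convex, starts below $a/g$, and tends to infinity. It therefore equals $a/g$ exactly once. In case (b),
\begin{equation*}
\frac{d}{dx}(S^2+xI)=I-\Omega T-T\Omega+2xT^2\succeq0.
\end{equation*}
Thus $A$ is non-increasing and, being rational and non-constant, strictly decreasing. In case (c), use Lemma~\ref{modal}. In each case, Lemma~\ref{count} gives the claim.

2) The left endpoint of a stable interval is $B(x)$ for some balance point $x$. At least one such $x$ has even multiplicity or equals $x_l$ with $l$ odd. Otherwise~\eqref{N} would be negative just below the endpoint. The number of such points is at most $(2n-1-m)/2+(m+1)/2=n$.

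For the example, let $n\ge2$. Suppose that the contribution $\tilde A$ of parallel converters $2,\dots,n$ satisfies
\begin{equation}\label{alt}
(-1)^l\big(\tilde A(t_l)-g\big)>0
\end{equation}
at some points $0<t_1<\dots<t_{2n-1}$. In fixed units, add a converter with $\tau_1=0$, $L_1=\delta$, and $K_1=\delta^3$. It contributes
\begin{equation}\label{slow}
\frac{\delta}{x+\delta^4}\ \text{ to }A,\qquad \frac1{\delta(x+\delta^4)}\ \text{ to }B.
\end{equation}
For small $\delta$, we have $A(0)>g$, the signs~\eqref{alt} also hold for $A$, and $B$ is positive and strictly decreasing on $[0,t_{2n-1}]$. Hence there are $2n-1$ simple balance points, with $C_1>\dots>C_{2n-1}>0$. By~\eqref{N}, the stabilizing set is
\begin{equation*}
(C_{2n-1},C_{2n-2})\cup\dots\cup(C_3,C_2)\cup(C_1,\infty).
\end{equation*}
To obtain~\eqref{alt}, take $g=1$ and, for $k=2,\dots,n$, take $a_k=2k$, $\tau_k=\tau$, and $r_k=k\tau$. These values determine $L_k$ and $K_k$, and
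\begin{equation*}
\tilde A(x)=\sum_{k=2}^n\frac{2k}{x+\tau^2(k-x)^2}.
\end{equation*}
This is at least $2$ at $x=2,\dots,n$ and tends to zero at the half-integers as $\tau\to\infty$.

3) If $\tau_2>L_2/(2K_2)$, then $\tilde A'(0)>0$. Any $g$ strictly between $\tilde A(0)=1/K_2$ and $\max\tilde A$ satisfies~\eqref{alt} with $n=2$, and the construction above applies.
\end{proof}

Case (a) is the criterion of~\cite{tu}, where $C_0$ is given by~\eqref{tuC}. Part 2 shows a behavior that one converter cannot have: adding capacitance can destabilize a stable grid.

\subsection{Impact of Virtual Inertia}

We now fix the network and the load, and minimize $C_\mathrm{min}(T)$ over all $\tau_1,\dots,\tau_n\ge0$. Allocations with several stable intervals are included.

\textbf{Optimal Inertia}: The relevant aggregate droop gain is
\begin{equation*}
K_*=a\Leq^2,
\end{equation*}
which equals $\sum_kK_k(\Leq/L_k)^2$ for parallel converters. By the Cauchy--Schwarz inequality, it is at least the steady-state gain $1/G$.

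\begin{theorem}\label{opt}
Assume $K_*<\Req$ and put $\sigma=\sqrt{1-K_*/\Req}$. For every inertia allocation, the operating point is unstable if
\begin{equation}\label{Copt}
C<\Copt=\frac{\Leq(1+\sigma)}{2K_*\Req}.
\end{equation}
Suppose also that all $b_k\ne0$, and let $r_k=(\Omega b)_k/b_k$, which is $K_k/L_k$ for parallel converters. The only allocation that can have $C_\mathrm{min}=\Copt$ is
\begin{equation}\label{tauopt}
\tau_k=\frac{r_k-\lambda_0}{x_\mathrm{opt}},\quad
\lambda_0=\frac{1-\sigma}{g\Leq},\quad
x_\mathrm{opt}=\frac{2\sigma(1-\sigma)}{g^2\Leq^2}.
\end{equation}
If these $\tau_k$ are non-negative and one of (a)--(c) holds for them, then $C_0=\Copt$.
\end{theorem}

\begin{proof}
At a balance point, $b^\top Mb=g$ and $b^\top S^2Mb=a-xg$. Put $\lambda=\sqrt{a/g-x}$. The matrices $S$ and $M\succ0$ commute, so the Cauchy--Schwarz inequality gives $b^\top SMb\le g\lambda$, with equality exactly when $Sb=\lambda b$. Hence
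\begin{equation}\label{CS}
xB(x)\ge1/\Leq-g\lambda.
\end{equation}
From $gK_*=1-\sigma^2$ we get
\begin{gather*}
g\lambda_0^2-2\lambda_0/\Leq+a=0,\\
\Copt=g/(2\lambda_0),\qquad x_\mathrm{opt}=a/g-\lambda_0^2.
\end{gather*}
Together with $x=a/g-\lambda^2$, these give
\begin{equation*}
1/\Leq-g\lambda=\Copt\big(x+(\lambda-\lambda_0)^2\big).
\end{equation*}
Thus $B(x)\ge\Copt$ at every balance point, and~\eqref{N} gives $N(C)=2$ for $C<\Copt$. Equality requires $x=x_\mathrm{opt}$ and $(\Omega-xT)b=\lambda_0b$, which is~\eqref{tauopt}. Conversely, under~\eqref{tauopt}, equation~\eqref{AB} gives $A(x_\mathrm{opt})=g$ and $B(x_\mathrm{opt})=\Copt$. Theorem~\ref{main} finishes the proof.
\end{proof}

For $n=1$, \eqref{tauopt} reduces to $L/(2\Req)$. For parallel converters, it assigns the most inertia to the converter with the largest $K_k/L_k$.

\textbf{Zero Inertia (for slow converters)}: If some $r_k<\lambda_0$, then~\eqref{tauopt} is infeasible. For parallel converters at moderate load, the next theorem finds the optimum whatever the spread of the $r_k$. Its hypothesis holds, for example, if $\Req\ge2\max_kK_k$.

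\begin{theorem}\label{fill}
Consider parallel converters with $2g\bar r^2\le a$, where $\bar r=\max_kr_k$. For $\lambda\in[0,\bar r]$, put $\hat y_k=\min(r_k,\lambda)$ and define $x(\lambda)>0$ and $c(\lambda)$ by
\begin{equation*}
\sum_k\frac{a_k}{x+\hat y_k^2}=g,\qquad
x\,c=\frac1\Leq-\sum_k\frac{a_k\hat y_k}{x+\hat y_k^2}.
\end{equation*}
The allocation $\tau_k=\max(r_k-\lambda,0)/x(\lambda)$ satisfies (b) and has $C_0=c(\lambda)$. Moreover, $\min_TC_\mathrm{min}(T)=\min_\lambda c(\lambda)$.
\end{theorem}

\begin{proof}
The function $x(\lambda)$ is continuous, $x(0)=a/g$, and
\begin{equation*}
x(\lambda)\ge a/g-\lambda^2\ge2\bar r^2-\lambda^2\ge\bar r^2.
\end{equation*}
Hence $\tau_kr_k\le\bar r(\bar r-\lambda)/(2\bar r^2-\lambda^2)\le1/2$, which is (b). At $x=x(\lambda)$ we have $y_k=\hat y_k$, so $C_0=c(\lambda)$.

Now take any allocation and any of its balance points $x\le a/g$. It suffices to prove $B(x)\ge\min c$. We use~\eqref{ABpar} and $y_k\le r_k$.

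Case 1 ($x\ge x(\bar r)$): Here $x=x(\lambda)$ for some $\lambda$. If $\lambda=0$, all $y_k$ vanish and $B(x)=c(0)$. Otherwise put $\nu=(x-\lambda^2)/(2\lambda)\ge0$. The function $(y+\nu)/(x+y^2)$ is negative for $y<-\nu$, increases on $[-\nu,\lambda]$, and decreases afterwards. Its maximum over $y\le r_k$ is therefore at $\hat y_k$, and
\begin{equation*}
\sum_k\frac{a_k(y_k+\nu)}{x+y_k^2}\le\sum_k\frac{a_k(\hat y_k+\nu)}{x+\hat y_k^2}.
\end{equation*}
The terms containing $\nu$ sum to $\nu g$ on both sides. Hence $B(x)\ge c(\lambda)$.

Case 2 ($\bar r^2\le x<x(\bar r)$): Since $y_k\le r_k\le\sqrt x$, we have $y_k/(x+y_k^2)\le r_k/(x+r_k^2)$. Therefore
\begin{equation*}
B(x)\ge\sum_k\frac1{L_k(x+r_k^2)}>c(\bar r).
\end{equation*}

Case 3 ($x<\bar r^2$): Put $t=gx/a<1/2$. Since $a\Leq\le\bar r$, we have $gK_*\le1/2<1-t$. By~\eqref{CS},
\begin{equation*}
B(x)\ge\frac{1-\sqrt{gK_*(1-t)}}{\Leq x}\ge\frac t{\Leq x}=c(0).\qedhere
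\end{equation*}
\end{proof}

\textbf{Large Inertia}: With one converter, inertia reduces the required capacitance by a factor of less than two~\cite{tu}. With two converters, the factor is unbounded. In the example of Theorem~\ref{main}, part 3, the stable interval $(C_3,C_2)$ has endpoints of order $1/\delta$. If $\tau_2$ is reset to zero, then $\tilde A\le1/K_2<g$, and~\eqref{slow} gives $C_0\ge(g-1/K_2)/\delta^2$.

\subsection{Large-Signal Stability}

The idea is to evaluate the small-signal boundary at a conductance $g_*>g$ and to spend the difference on the nonlinearity. Throughout, let
\begin{equation*}
\phi(z)=g_*z-f(z),\qquad\Phi(z)=\int_0^z\phi(t)\,dt.
\end{equation*}

\textbf{Overdamped Sources}: Let $C>C_0$ and set
\begin{equation*}
x_*=\min\{x\ge0:B(x)\le C\},\qquad g_*=A(x_*).
\end{equation*}
By Lemma~\ref{modal}, $g<g_*\le G$ and $x_*(C-B(x_*))=0$. With the notation of that lemma, define
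\begin{gather*}
\alpha_l=\mu_l\frac{1/p_l-1/q_l}{p_l^2+x_*},\quad
\beta_l=\frac{\mu_l}{q_l}\Big(\frac1{p_l^2+x_*}-\frac1{q_l^2+x_*}\Big),\\
w_l=\frac{\tilde u_l-(p_l/q_l)u_l}{1-p_l/q_l},\quad
\psi=Cz-\sum_l(\alpha_lw_l+\beta_lu_l),\\
\rho=\sum_l\mu_l\Big(\frac{\tilde u_l}{p_l^2(p_l^2+x_*)}-\frac{u_l}{q_l^2(q_l^2+x_*)}\Big).
\end{gather*}
Note that $\alpha_l>0$, $\beta_l\ge0$, and $\sum_l(\alpha_l+\beta_l)=B(x_*)$. The Lyapunov function is
\begin{equation}\label{V}
\V=\frac{\psi^2+x_*\rho^2}2+\sum_l\Big(\frac{\alpha_l}{p_l}\Phi(w_l)+\frac{\alpha_l+\beta_l}{q_l}\Phi(u_l)\Big).
\end{equation}

\begin{theorem}\label{large}
Let the sources be overdamped and $C>C_0$.
\begin{enumerate}
\item Replace $f$ in~\eqref{norm} by any locally Lipschitz function on $\mathbb R$ such that $f(0)=0$ and $g_*z-f(z)$ is strictly increasing. Then the origin is globally asymptotically stable. This fails for every constant larger than $g_*$.
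\item For the CPL, put $V_*=\sqrt{P/g_*}$ and $z_*=V_*-\Ve<0$. Every solution with $v(t)\ge V_*$ for all $t\ge0$ converges to the operating point. Form $\V$ using $f(\max(z,z_*))$ in place of $f(z)$, and let $\hat p=\max_lp_l$. Every solution that starts with
\begin{equation}\label{level}
v>V_*,\qquad \V<\Big(\frac2{C^2z_*^2}+\frac{\hat p}{C\Phi(z_*)}\Big)^{-1}
\end{equation}
stays above $V_*$ and hence converges.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Differentiating with~\eqref{filters} gives
\begin{gather*}
\dot w_l=p_l(u_l-w_l),\qquad\dot\psi=-\phi(z)-x_*\rho,\\
\dot\rho=\psi-(C-B(x_*))z.
\end{gather*}
The first term of~\eqref{V} thus has derivative $-\psi\phi(z)$, where
\begin{equation*}
\psi=(C-B(x_*))z+\sum_l\big(\alpha_l(z-w_l)+\beta_l(z-u_l)\big).
\end{equation*}
Let $D(u,w)=\Phi(u)-\Phi(w)-\phi(w)(u-w)$, which is positive for $u\ne w$ by strict convexity. Express each product of the form $\phi(w)(u-w)$ through $D$. The values of $\Phi$ cancel, leaving
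\begin{align*}
\dot\V={}&-(C-B(x_*))z\phi(z)-\sum_l\beta_l\big(D(z,u_l)+D(u_l,z)\big)\\
&-\sum_l\alpha_l\big(D(z,u_l)+D(u_l,w_l)+D(w_l,z)\big)\le0.
\end{align*}
The variables $z$, $w_l$, and those $u_l$ with $q_l<\infty$ obey a closed system. In these variables, $\V$ is positive definite and radially unbounded. If $\dot\V\equiv0$, then $u_l=w_l=z$ for all $l$, so $z$ is constant and $Gz=f(z)$. This says $\phi(z)+(G-g_*)z=0$, whence $z=0$. LaSalle's principle gives global asymptotic stability of the closed system. The same follows for~\eqref{norm}, because~\eqref{src} is a stable linear system driven by $z$.

Any larger constant would admit $f(z)=g_*z$, for which $\jj\sqrt{x_*}$ is an eigenvalue.

2) The CPL has slope $f'=P/v^2<g_*$ for $v>V_*$. Part 1 therefore applies to $f(\max(z,z_*))$. The modified and original systems agree while $v\ge V_*$, which proves the first claim.

It remains to bound $\V$ from below on $z=z_*$. The definitions give $(\alpha_l+\beta_l)/q_l\ge\beta_l/p_l$. Since $\sum_l(\alpha_l+\beta_l)\le C$ and $\Phi(0)=0$, Jensen's inequality yields
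\begin{equation*}
\V\ge\frac{C^2(z_*-\bar w)^2}2+\frac C{\hat p}\Phi(\bar w),\qquad\bar w=z_*-\frac\psi C.
\end{equation*}
The right side is minimized at some $\bar w\in[z_*,0]$. On this interval $\phi'$ is increasing, so $\Phi(w)/w^2=\int_0^1(1-t)\phi'(tw)\,dt$ is increasing too. Hence $\Phi(\bar w)\ge\Phi(z_*)\bar w^2/z_*^2$. Minimizing the resulting quadratic gives the level in~\eqref{level}. As $\V$ does not increase, a solution starting below this level never reaches $z_*$.
\end{proof}

Part 1 is a statement of the type conjectured by Kalman. Such statements are known for systems of order three~\cite{bar} and for plants without zeros or resonant poles~\cite{zhang}. The plant $1/(Cs+Y(s))$ here has arbitrary order, has zeros, and can be resonant.

For comparison, take parallel converters without inertia and a voltage floor $V_*$ with $g<P/V_*^2<G$. The potential of~\cite{cav} is shown there to decay above $V_*$ if $C>(P/V_*^2)\max_kL_k/K_k$. Theorem~\ref{large} replaces the maximum by a weighted mean of the $L_k/K_k$, because $B/A$ is such a mean when $T=0$.

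\textbf{One Converter with Any Inertia}: For $n=1$, overdamping is not needed.

\begin{theorem}\label{single}
Let $n=1$, $\tau>0$, and $g<g_*<27/(32K)$. Let $C\ge C_*$, where $C_*$ is~\eqref{tuC} with $1/g_*$ in place of $\Req$. Put $V_*=\Ve g/g_*$. Every solution with $v(t)\ge V_*$ for all $t\ge0$ converges to the operating point. With $\V$ from~\eqref{V1}, the ROA contains all states with $v>V_*$ and $\V<\theta\,\Phi(V_*-\Ve)$.
\end{theorem}

If $P\le0.99P_\mathrm{max}$, then $gK<27/32$. By continuity of~\eqref{tuC}, a suitable $g_*$ then exists for every $C>C_0$.

\begin{proof}
Let $r=K/L$, let $x>0$ solve $A(x)=g_*$, and put $y=r-\tau x$. Then $C_*=B(x)$. With $\zeta=(\vr-\Ve)/r$, we have $z=\tau\ddot\zeta+\dot\zeta+r\zeta$ and $i-I_\mathrm{e}=-(\tau\dot\zeta+\zeta)/L$. The polynomial
\begin{equation*}
(C_*s-g_*)(\tau s^2+s+r)+(\tau s+1)/L
\end{equation*}
vanishes at $\pm\jj\sqrt x$. It thus equals $(s^2+x)(c_1s+c_0)$, with
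\begin{equation*}
c_1=C_*\tau,\qquad c_0=C_*-g_*\tau=\frac{1-g_*K}{Lx}>0.
\end{equation*}

We first show that $\theta=c_1x+c_0y$ and $\kappa=c_0-c_1y$ are positive. Put $m=r\tau$ and $w=1-\tau y$. From~\eqref{ABpar},
\begin{equation*}
C_*=g_*w/r,\qquad g_*K=m^2/(m+w^2-w),
\end{equation*}
so $\theta=g_*(2w-1)$ and $\kappa=g_*(w^2-m)/r$. The number $2w-1$ is the derivative at $x$ of the convex function $a/A$, which is larger at $x$ than at $0$. Hence $w>1/2$. If $w^2\le m$, then $w^2-w\le m-\sqrt m$, and so
\begin{equation*}
g_*K\ge m^{3/2}/(2\sqrt m-1)\ge27/32,
\end{equation*}
the minimum being at $\sqrt m=3/4$. This contradicts the hypothesis, so $\kappa>0$.

Now put $\rho=c_1\dot\zeta+c_0\zeta$ and $\chi=\ddot\zeta+x\zeta$. The bus equation reads
\begin{equation*}
-\phi(z)-(C-C_*)\dot z=\ddot\rho+x\rho=c_1\dot\chi+c_0\chi.
\end{equation*}
Comparing coefficients of the derivatives of $\zeta$ shows that
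\begin{equation*}
\theta\dot z+\kappa xz=(x+y^2)\dot\rho+\theta\tau\dot\chi+\kappa r\chi.
\end{equation*}
Multiplying these two identities, we find that
\begin{align}
\V={}&\tfrac12(x+y^2)(\dot\rho^2+x\rho^2)+\tfrac12(\theta\tau c_0+\kappa rc_1)\chi^2\notag\\
&+\theta\Phi(z)+\tfrac12\kappa x(C-C_*)z^2\label{V1}
\end{align}
satisfies
\begin{equation*}
\dot\V=-\theta\tau c_1\dot\chi^2-\kappa rc_0\chi^2-\theta(C-C_*)\dot z^2-\kappa xz\phi(z).
\end{equation*}
For $v\ge V_*$ we have $z\phi(z)=g_*z^2(1-V_*/v)\ge0$, so $\Phi\ge0$ and $\dot\V\le0$. The variables $(\rho,\dot\rho,\chi)$ are linear coordinates of the state, since $c_0^2+c_1^2x>0$. A solution that stays in $v\ge V_*$ is therefore bounded.

On its limit set, $\chi\equiv0$ and $z$ is constant. Then $\ddot z+xz=0$ gives $z=0$. From $\dot\zeta+y\zeta=0$ and $\ddot\zeta+x\zeta=0$ we get $\zeta=0$, which proves convergence. Finally, $\V\ge\theta\Phi(V_*-\Ve)>0$ on $v=V_*$, which proves the ROA claim.
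\end{proof}

\textbf{Inertia for the Largest ROA}: In~\cite{tu}, ROAs are compared in the plane of current and voltage disturbances, which we take to be the section $\vr=\Ve$. The next result concerns the true ROA in this plane.

\begin{proposition}\label{roa}
Let $n=1$. Fix $\Vn$, $K$, $L$, $P$, and $0<\tau'<\tau''$. Fix a compact rectangle of pairs $(i,v)$ with $v>0$ whose interior meets the line $v=\Vn-\Ve$. Let $\mathcal A(\tau)$ be the part of the rectangle from which the solution with $\vr(0)=\Ve$ converges to the operating point. For all sufficiently large $C$, we have $\mathcal A(\tau')\subset\mathcal A(\tau'')$, and the difference has positive area.
\end{proposition}

\begin{proof}
Let $\epsilon=1/C$, $\tau\in\{\tau',\tau''\}$, $z_\mathrm{u}=\Vn-2\Ve<0$, and $h(z)=f(z)-z/K$. The function $h$ is positive on $(z_\mathrm{u},0)$ and negative outside $[z_\mathrm{u},0]$. Put $d_1=\vr-v$ and $d_2=i-(\Vn-v)/K$. Then $\dot z=\epsilon(h(z)+d_2)$ and
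\begin{equation}\label{fast}
\dot d_1=-(d_1+Kd_2)/\tau-\dot z,\qquad\dot d_2=d_1/L+\dot z/K.
\end{equation}
The corrected voltage $w=z+\epsilon(\tau d_1+Ld_2)/K$ satisfies
\begin{equation*}
\dot w=\epsilon h(z)+\epsilon(L/K-\tau)\dot z/K.
\end{equation*}

Choose $v_+$ above both $\Ve$ and the rectangle. While $0<v\le v_+$, stability of the source bounds $i$ and $d$ independently of $\epsilon$. Choose $v_->0$ below the rectangle so that $P/v_-$ exceeds the bound on $i$. A solution that reaches $v_-$ then collapses to $v=0$.

Let $\|d\|$ be the square root of a quadratic Lyapunov function for~\eqref{fast} with $\dot z=0$. For small $\epsilon$ and $v\in[v_-,v_+]$, there are constants $c,\gamma>0$, independent of $\epsilon$, such that almost everywhere
\begin{align*}
|\dot w-\epsilon h(w)|&\le c\epsilon^2\big(|h(w)|+\|d\|\big),\\
\tfrac{d}{dt}\|d\|&\le-\gamma\|d\|+c\epsilon|h(w)|.
\end{align*}
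Put $\rho=(c+1)\epsilon^2\|d\|/\gamma$, so that $\rho\le\bar\rho$ for a constant $\bar\rho=O(\epsilon^2)$. Let $\Gamma=\epsilon|h(w)|/2+\epsilon^2\|d\|$. For small $\epsilon$,
\begin{equation}\label{cone}
\begin{aligned}
\dot w+\dot\rho&\le-\Gamma&&\text{where }h(w)\le0,\\
\dot w-\dot\rho&\ge\Gamma&&\text{where }h(w)\ge0.
\end{aligned}
\end{equation}

If $w(0)+\rho(0)<z_\mathrm{u}$, then $w+\rho$ falls at a rate bounded away from zero until $v$ reaches $v_-$. If instead $w(0)-\rho(0)>z_\mathrm{u}$, then~\eqref{cone} gives
\begin{equation*}
\min\{w(0)-\rho(0),-\bar\rho\}\le w\le\max\{w(0)+\rho(0),\bar\rho\}.
\end{equation*}
So $v$ stays in $(v_-,v_+)$, and $w$ stays above $z_\mathrm{u}$ and away from it. By~\eqref{cone}, $|w|+\rho$ decreases at rate at least $\Gamma$, and the solution converges. The outcome is thus decided by the sign of $w(0)-z_\mathrm{u}$, up to an error $O(\epsilon^2)$.

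On $\vr=\Ve$ we have $w(0)=z+\epsilon(Ld_2-\tau z)/K$. If $|z-z_\mathrm{u}|\ge|z_\mathrm{u}|/2$, both inertias give the same outcome. Otherwise, changing $\tau'$ to $\tau''$ raises $w(0)$ by at least $\epsilon\delta$, where $\delta=(\tau''-\tau')|z_\mathrm{u}|/(2K)$. This exceeds the error, which proves the inclusion. The interior points with $\epsilon\delta/3<z_\mathrm{u}-w(0)<2\epsilon\delta/3$ for $\tau'$ form a non-empty open subset of the difference.
\end{proof}

Taking $\tau'=\tau_\mathrm{opt}$ shows that, in every single-converter grid with a large enough capacitor, $\tau_\mathrm{opt}$ does not give the largest ROA in this sense.

\section{Proposed Design Guideline}\label{design}

The results suggest the following procedure, which needs no equivalent-converter approximation.

\textit{Step 1}: Compute $\Req$, $\Leq$, $K_*$, and the rates $r_k$. If $K_*<\Req$ and the available capacitance is below~\eqref{Copt}, no tuning of the inertia can stabilize the grid.

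\textit{Step 2}: If the inertia is free, choose it by Theorem~\ref{opt} or Theorem~\ref{fill}, when their hypotheses hold.

\textit{Step 3}: If one of (a)--(c) holds, solve $A(x_0)=g$ by bisection on $(0,a/g]$ and choose $C>B(x_0)$. Otherwise find all balance points and use~\eqref{N}. In that case, check both ends of the tolerance range of the capacitor against the same stable interval.

\textit{Step 4}: When Theorem~\ref{large} or Theorem~\ref{single} applies, check that the expected disturbances lie in the certified ROA.

\section{Numerical Examples}\label{examples}

The values below are evaluations of the formulas above. No experiments were performed.

\subsection{Single Source Converter}

The test system of~\cite{tu} has $\Vn=200$~V, $K=0.2~\Omega$, $L=1$~mH, $C=14$~mF, and $P=46$~kW, so $\Ve\approx128$~V. At $\tau=\tau_\mathrm{opt}$, the equation $C_*=C$ gives $g_*K\approx0.716$ and $V_*\approx100.2$~V. By Theorem~\ref{single}, every transient that stays above this voltage returns to the operating point.

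\subsection{Multiple Source Converters}

Take two parallel converters with $K_1=0.3~\Omega$, $K_2=0.6~\Omega$, and $L_1=L_2=2$~mH. Let $\Vn=198$~V and $P=36$~kW. Then $\Ve=150$~V, $\Req=0.625~\Omega$, $K_*=0.225~\Omega$, and $\sigma=0.8$.

Without inertia, $C_0\approx7.7$~mF. Applying the single-converter rule $\tau=\Leq/(2\Req)=0.8$~ms to both converters gives $C_0\approx6.7$~mF. Equation~\eqref{tauopt} gives $\tau_1=0.2$~ms and $\tau_2=1.4$~ms, which satisfy (b). The threshold is then exactly $6.4$~mF, and no allocation does better.

\section{Conclusion}\label{concl}

We have given an exact small-signal criterion for non-identical converters feeding one CPL bus through a lossless inductive network. The single threshold of~\cite{tu} persists for parallel converters with $\tau_k\le L_k/(2K_k)$. Beyond this bound, the stabilizing capacitances can split into as many as $n$ intervals. Under the hypotheses of Theorem~\ref{opt} or Theorem~\ref{fill}, we have found the optimal inertia allocation. Under those of Theorem~\ref{large} or Theorem~\ref{single}, every capacitance above the threshold comes with an explicit ROA.

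We have not determined the optimal allocation outside these hypotheses, or a large-signal criterion for several sources that are not overdamped. Several load buses, line losses, and inner-loop dynamics are outside the model.

\end{document}
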